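\documentclass[12pt,reqno]{amsart}
\usepackage[left=3cm,top=2cm,right=3cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tH}{\tilde H}
\newcommand{\tG}{\tilde G}
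\newcommand{\tT}{\tilde T}
\newcommand{\tw}{\tilde w}
\newcommand{\tm}{\tilde m}

\begin{document}
\title[The Degree Threshold of Higher-Order Spectral Clustering]{The Degree Threshold of Higher-Order Spectral Clustering for Geometric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Higher-order spectral clustering finds the communities of a dense soft geometric block model from a few eigenvectors in the interior of the adjacency spectrum. We determine how far the connection radius can shrink before these eigenvectors disappear. For any fixed number of communities and a generic connection window, the threshold for the average degree is $n^{3/4+o(1)}$ on the circle and $n^{1/2+o(1)}$ in every dimension $d\ge2$. Above it, the algorithm recovers the communities exactly, without local refinement. Below it, and down to logarithmic degree, every adjacency eigenvector is asymptotically uncorrelated with the communities. For $d\geq3$ and polynomial degrees below the threshold, the community signal is spread over the spectrum according to a Cauchy law of explicit width. The proofs combine matrix concentration, Fourier restriction and a comparison of resolvents.
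\end{abstract}

\maketitle

\section{Introduction and Main Results}

Spectral clustering rests on the expectation that the groups in a data set are visible in a small number of eigenvectors. For the Stochastic Block Model this expectation is well founded: the leading eigenvectors of the adjacency matrix reveal the communities even when the average degree is of order $\log n$, see Lei and Rinaldo~\cite{LR}.

Many networks are also shaped by a latent geometry, since nearby nodes are more likely to be linked. Galhotra, Mazumdar, Pal and Saha~\cite{GMPS} introduced the Geometric Block Model (GBM) for this situation, and showed that counting triangles can recover its communities at logarithmic degree. When the positions of the nodes are observed, sharp recovery thresholds are known for related models~\cite{AKL,GJ}.

The leading eigenvectors of such graphs tend to describe the geometry. Building on work of Bordenave~\cite{Bor}, Avrachenkov, Bobu and Dreveton~\cite{ABD} discovered that two communities are nevertheless encoded by an eigenvector deeper in the spectrum. Allem, Avrachenkov, Hoppen, Manjunath and Sibemberg~\cite{AAHMS} extended this to any fixed number of communities. Avrachenkov, Sibemberg and Van Werde~\cite{ASV} have since allowed an inhomogeneous geometry and a sparsity factor multiplying the connection probabilities. In these analyses the range of the connections is fixed, so the relevant part of the limiting spectrum is discrete.

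A geometric graph usually becomes sparse because its connections become short. The informative eigenvalue is then surrounded by more and more geometric eigenvalues. The last question in~\cite{AAHMS} asks what becomes of the algorithm at sublinear degree. We answer it for a shrinking radius.

\subsection{Soft Geometric Block Model}
Fix $k\ge2$ and $d\ge1$. The positions $X_1,\dots,X_n$ are independent and uniform in $\mathbf T^d=\mathbb R^d/\mathbb Z^d$. The labels $\sigma_i\in\mathbb Z_k$ are either independent and uniform, or form communities of size exactly $n/k$ as in~\cite{AAHMS}. Our results hold in both cases. Given these data, the edges $\{i,j\}$ appear independently, with probability $F_{in}(X_i-X_j)$ if $\sigma_i=\sigma_j$ and $F_{out}(X_i-X_j)$ otherwise. Only the adjacency matrix $A$ is observed. This is the Soft Geometric Block Model (SGBM).

Let $\mu_{in}$ and $\mu_{out}$ be the integrals of $F_{in}$ and $F_{out}$, and let $\lambda_*=n(\mu_{in}-\mu_{out})/k$. The loss $\ell(\sigma,\hat\sigma)$ of an estimator is the fraction of misclassified nodes, minimized over relabelings. The algorithm of~\cite{AAHMS} is the following.

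\begin{algo}[Higher-order spectral clustering]\label{alg}
Let the columns of $Y\in\mathbb R^{n\times(k-1)}$ be orthonormal eigenvectors for the $k-1$ eigenvalues of $A$ closest to $\lambda_*$. Return a partition $\hat\sigma$ of the rows of $Y$ that minimizes the $k$-means cost.
\end{algo}

\begin{theorem}[\cite{ABD,AAHMS}, informal]
Let $F_{in},F_{out}$ be independent of $n$, with $\mu_{in}>\mu_{out}>0$. Under non-resonance conditions on their Fourier coefficients, Algorithm~\ref{alg} has loss $o(1)$ with probability tending to one (a.a.s.). A subsequent majority vote gives loss zero.
\end{theorem}

The proof isolates $\lambda_*$ by a gap of order $n$ and applies eigenvector perturbation theory. We take instead
\begin{equation}\label{model}
F_{in}(x)=f_{in}\big((rM)^{-1}x\big),\quad F_{out}(x)=f_{out}\big((rM)^{-1}x\big),\qquad x\in[-\tfrac12,\tfrac12)^d,
\end{equation}
where the profiles $f_{in},f_{out}$ are fixed and $r=r_n\to0$. The $d\times d$ matrix $M$ is the shape of the connection window. The average degree is of order
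\[
\Delta=nr^d\det M .
\]
Resonances already have to be excluded in the dense regime. Here we do so by taking $M$ generic, for instance an arbitrarily small random perturbation of the identity. Put
\[
\beta_1=\tfrac34,\qquad \beta_d=\tfrac12\quad(d\ge2).
\]

\begin{theorem}[informal]
Assume mild conditions on the profiles, let $M$ be generic and let $\epsilon>0$. The following hold a.a.s.
\begin{itemize}
\item[(a)] If $\Delta\ge n^{\beta_d+\epsilon}$, Algorithm~\ref{alg} has loss zero.
\item[(b)] If $\log n\le\Delta\le n^{\beta_d-\epsilon}$, every eigenvector of $A$ has vanishing correlation with the communities.
\end{itemize}
\end{theorem}

Part (b) covers the whole spectrum, so it is not an effect of a poorly chosen target $\lambda_*$.

The exponents have a simple heuristic explanation. Near $\lambda_*$, the geometric eigenvalues have spacing of order $\Delta^2/n$. The randomness of the nodes couples each of the corresponding plane waves to a community vector with strength $\Delta/\sqrt n$. The coupling exceeds the spacing when $\Delta\ll\sqrt n$. On the circle another effect comes first. Slow modulations of a community vector lie at distance $\Delta r^2$ from $\lambda_*$, and they mix with it when $r\ll n^{-1/4}$, that is, when $\Delta\ll n^{3/4}$.

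To prove (b), we control the resolvent below the scale at which perturbation theory breaks down. Here we adapt the strategy that Black, Drogin and Hern\'andez~\cite{BDH} developed for the Anderson model: $\ell^4$ bounds on the resolvent give concentration, and concentration closes a self-consistent equation. The use of restriction theory for random operators goes back to Schlag, Shubin and Wolff~\cite{SSW}, and the width we obtain is the one predicted by Fermi's golden rule, compare~\cite{EY}.

This strategy suffices for $d\ge3$. For $d\le2$ the slow modulations do not satisfy the required $\ell^4$ bound. We therefore keep them exactly, in a second random matrix, and show that all the other modes act on this matrix as a deterministic scalar. In the plane, this scalar is a damping term, which finishes the proof. On the circle it is negligible, and we conclude with an averaging argument in the spirit of Wegner~\cite{Weg}, driven by fluctuations of the density of nodes. The scale that appears there is that of a Schr\"odinger operator with white noise potential~\cite{Hal}. A transition of that kind at the spectral edge of band random graphs is studied in~\cite{Band}.

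\begin{example}
Consider the GBM on the circle with radii $an^{-\gamma}$ and $bn^{-\gamma}$, where $a>b>0$ and $a/b$ lies outside a null set. If $0<\gamma<1/4$, and both radii are multiplied by a common uniform factor in $[1,1.01]$, Algorithm~\ref{alg} a.a.s.\ makes no error. If $1/4<\gamma<1$, it a.a.s.\ misclassifies a positive fraction of the nodes. In particular, it fails on graphs of average degree $n^{0.7}$.
\end{example}

Section~\ref{sec:state} contains the formal statements. Section~\ref{sec:spec} describes the spectrum of the model and gives a factorization of the resolvent. The spectral measure of a community vector is analyzed in Section~\ref{sec:proof}, and the algorithm in Section~\ref{sec:cons}. Section~\ref{sec:final} lists open problems, and the Appendix collects the external tools.

\section{Statement of the main result}\label{sec:state}

Let $f_{in},f_{out}\colon\mathbb R^d\to[0,1]$ be even, measurable and supported in $[-1,1]^d$. With $\hat f(\xi)=\int f(x)e^{-2\pi\ii\xi\cdot x}dx$, define
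\[
s=\frac{\hat f_{in}+(k-1)\hat f_{out}}k,\qquad t=\frac{\hat f_{in}-\hat f_{out}}k,\qquad E=t(0),\qquad \cZ=\{\xi:s(\xi)=E\}.
\]
Then $\lambda_*=\Delta E$. Throughout we assume:
\begin{itemize}
\item[(i)] $f_{in}\ge f_{out}$ and $\int f_{in}>\int f_{out}>0$;
\item[(ii)] $\nabla s\ne0$ on $\cZ$.
\end{itemize}
Since $s(0)>E>0$ and $s$ vanishes at infinity, $\cZ$ is a nonempty compact real-analytic hypersurface (a finite set if $d=1$).

For the GBM, the profiles are the indicators of $[-a,a]^d$ and $[-b,b]^d$, and (ii) holds for almost every ratio $a/b$. Indeed, $k(s(\xi)-E)$ depends on $a$ only through $\int_{[-a,a]^d}(\cos2\pi\xi\cdot x-1)dx$. Its derivative in $a$ is negative for $\xi\neq0$, except when $d=1$ and $a\xi\in\mathbb Z$. The exception meets $\cZ$ for only countably many $a$, and elsewhere the parametric form of Sard's theorem applies.

The matrix $M$ always lies in a fixed compact set of matrices of positive determinant. We call it \emph{generic} if it is drawn, before the graph, from a fixed bounded density on this set. Probabilities then include the choice of $M$. The overlap of a unit vector $v$ with the communities is
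\[
\ov(v)=\max_{a\in\mathbb Z_k}\frac1{\sqrt n}\Big|\sum_{i}v_i\big(\one\{\sigma_i=a\}-\tfrac1k\big)\Big| .
\]

\begin{theorem}\label{main}
Consider the SGBM~\eqref{model} under {\rm(i)} and {\rm(ii)}, with $M$ generic. For each $\epsilon>0$ there are $c,C>0$ such that the following hold a.a.s.
\begin{itemize}
\item[(a)] If $nr^d\ge n^{\beta_d+\epsilon}$, the output of Algorithm~\ref{alg} satisfies $\ell(\sigma,\hat\sigma)=0$.
\item[(b)] If $\epsilon\log n\le nr^d\le n^{\beta_d-\epsilon}$, every unit eigenvector $v$ of $A$ has $\ov(v)\le\Delta^{-c}$.
\item[(c)] If $(\log n)^C\le nr^d\le n^{\beta_d-\epsilon}$, the output of Algorithm~\ref{alg} satisfies $\ell(\sigma,\hat\sigma)\ge1/(32k^2)$.
\end{itemize}
If $d=1$, or if $nr^d\le n^{1/(d+1)-\epsilon}$, parts {\rm(b)} and {\rm(c)} hold for every $M$, including the identity.
\end{theorem}

For $d\ge3$, part (b) is false without some condition on $M$, see Remark~\ref{radial}.

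The main tool is a theorem on how a community vector is distributed over the spectrum. Fix $\varphi\colon\mathbb Z_k\to\mathbb R$ with mean zero and mean square one, and let $u=n^{-1/2}(\varphi(\sigma_i))_{i\le n}$. Let $H=A/\Delta$ have eigenvalues $x_j$ and orthonormal eigenvectors $v_j$, and set
\[
\nu=\sum_j\langle v_j,u\rangle^2\delta_{x_j}.
\]

\begin{theorem}\label{measure}
Assume the hypotheses of Theorem~\ref{main}{\rm(b)}, in the generic or in the deterministic form.
\begin{itemize}
\item[(a)] For some $c>0$, a.a.s.\ every interval of length $4\Delta^{-2}$ has $\nu$-measure at most $\Delta^{-c}$.
\item[(b)] Let $d\ge3$ and $nr^d\ge n^\epsilon$. There are numbers $a_n=O(\log n)$, deterministic given $M$, such that the image of $\nu$ under $x\mapsto\Delta x-\lambda_*+a_n$ converges weakly, in probability, to
\[
\frac{\Gamma}{\pi(x^2+\Gamma^2)}\,dx,\qquad\text{where}\quad\Gamma=\pi E^2\int_{\cZ}\frac{d\mathcal H^{d-1}}{|\nabla s|}.
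\]
\end{itemize}
\end{theorem}

\section{The spectrum of the sparse SGBM}\label{sec:spec}

Until Section~\ref{sec:end}, the labels are independent and $\Delta\ge n^\epsilon$. As $\Delta\asymp nr^d$, we may decrease $\epsilon$ and place the hypotheses on $\Delta$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{2\to q}$ for the norm from $\ell^2$ to $\ell^q$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-K})$ for every $K$. We write $a\prec b$ if, for every $\gamma>0$, $|a|\le n^\gamma b$ w.o.p. All random quantities whose expectations we estimate are bounded by a power of $n$, so events that fail w.o.p.\ can be ignored in these estimates.

Rescale space by $(rM)^{-1}$. The torus becomes a torus $\mathbb T$ of volume $V=n/\Delta$, the connection functions become $f_{in},f_{out}$, and the frequencies form the lattice $\Lambda=rM^T\mathbb Z^d$. By Chernoff's bound, w.o.p.\ every unit cube contains at most $C\Delta$ nodes. In that case $H$ has row sums at most $C$, and $\|He_i\|\le C\Delta^{-1/2}$.

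The \emph{type} $p_i=(X_i,\sigma_i)$ is uniform on $\mathbb T\times\mathbb Z_k$. We generate the graph from $n$ independent \emph{node variables}. The $i$-th consists of $p_i$ and of uniform variables deciding the edges $\{i,j\}$ with $j<i$. The graph with node $i$ deleted does not depend on it.

For a \emph{mode} $\alpha=(\xi,l)\in\Lambda\times\mathbb Z_k$, put
\[
\phi_\alpha(x,a)=e^{2\pi\ii(\xi\cdot x+la/k)},\quad u_\alpha=\frac{(\phi_\alpha(p_i))_{i\le n}}{\sqrt n},\quad
\lambda_\alpha=\begin{cases}s(\xi),&l=0,\\ t(\xi),&l\ne0.\end{cases}
\]
For $i\ne j$ we have the Fourier expansion, in $L^2$,
\begin{equation}\label{expansion}
\Ex[H_{ij}\mid p_i,p_j]=\frac1n\sum_\alpha\lambda_\alpha\phi_\alpha(p_i)\overline{\phi_\alpha(p_j)} .
\end{equation}
Fix $R$ and a Fej\'er kernel $\psi$, with $\hat\psi$ supported inside $(-R,R)^d$, such that $\|f-f*\psi\|_{L^1}\le E/4$ for both profiles. Then $\cZ\subset(-R,R)^d$. Let
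\[
\cL=\{(\xi,l):\xi\in[-R,R]^d\},\qquad\cC=\{(0,l):l\ne0\},
\]
so that $|\cL|\asymp V$. Let $\Phi$ be the matrix with columns $u_\alpha$, $\alpha\in\cL$, and let $T=\diag(\lambda_\alpha)_{\alpha\in\cL}$. For a set $\mathcal J$ of modes, $\one_{\mathcal J}$ is the coordinate projection. Note that $u=\Phi c_0$ for a unit vector $c_0$ supported on $\cC$. By (i),
\begin{equation}\label{edge}
E-t(\xi)\asymp|\xi|^2\quad\text{and}\quad|\nabla t(\xi)|\le C|\xi|\qquad\text{on }[-R,R]^d .
\end{equation}

The next two lemmas are the only places where $M$ is random.

\begin{lemma}\label{gap}
For generic $M$, a.a.s.\ $\tau_*:=\sum_{\alpha\in\cL\setminus\cC}|\lambda_\alpha-E|^{-1}$ is at most $V\log^2n$ if $d\ge2$, and at most $V^2\log^2n$ if $d=1$.
\end{lemma}

\begin{proof}
By~\eqref{edge}, the modes with $l\ne0$ contribute $O(V\log n)$ if $d\ge2$ and $O(V^2)$ if $d=1$. Since $s(0)>E$, the modes $(\xi,0)$ with small $|\xi|$ contribute $O(V)$. Each of the $O(V)$ remaining frequencies is $\xi=rM^Tp$ with $p\in\mathbb Z^d$ and $|p|\asymp1/r$, so it has a bounded density. By (ii), $\mathbb P(|s(\xi)-E|\le y)\le Cy$. Hence a.a.s.\ none of these terms exceeds $V\log n$, and the sum truncated at that level has mean $O(V\log n)$. Apply Markov's inequality.
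\end{proof}

\begin{lemma}\label{equi}
Let $d\ge2$. Suppose that $M$ is generic and $\Delta\le n^{1/2-\epsilon}$, or that $M$ is arbitrary and $\Delta\le n^{1/(d+1)-\epsilon}$. For a small enough $\gamma=\gamma(\epsilon,d)>0$, divide $[-R,R]^d$ into cubes $\theta$ of side $h=2R/\lceil n^\gamma\rceil\ge\Delta^{-1/2}$. Then a.a.s.
\[
\Big|\frac1V\sum_{\xi\in\Lambda\cap\theta}g(\xi)-\int_\theta g\Big|\le h^{d+1}
\]
for all $\theta$, for $g=(s-\zeta)^{-1}$ and $g=|s-\zeta|^{-1}$, and for all $\zeta$ with $|\zeta-E|\le1/(h\Delta)$ and $\im\zeta\ge h/\Delta$.
\end{lemma}

\begin{proof}
By (ii), $\int_\theta|g|\le Ch^{d-1}\log n$ and $\int_\theta|g|^2\le C\Delta/h$.

In the second case, $r\Delta\le n^{-\epsilon}$. The relative variation of $g$ on a lattice cell is $O(r\Delta/h)$. The cells meeting $\partial\theta$ have total volume $O(r)$, and $|g|\le\Delta/h$. So the error is $O(r\Delta h^{-1}\log n)$, which suffices.

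In the generic case, the law of $M$ is dominated by a multiple of Haar measure on a compact set. We may therefore fix $\det M$ and bound the measure of the bad lattices $V^{1/d}\Lambda$ in a compact set of unimodular lattices. Each nonzero point of $\Lambda\cap\theta$ is $j$ times a primitive vector, for a unique $j\le n$. Apply Theorem~\ref{rogers} to $(g\one_\theta)(jV^{-1/d}\,\cdot)$ and sum over $j\le n$. The error then has $L^2$ norm at most
\[
C\sqrt{\frac{\Delta}{hV}}\sum_{j\le n}j^{-d/2}+\frac{C\log n}{V}\le Ch^{-1/2}n^{-\epsilon}\log n .
\]
Moving $\zeta$ by $h^{d+3}/\Delta$ changes $g$ by a relative amount $O(h^{d+2})$. It is thus enough to treat $h^{-C}$ pairs $(\theta,\zeta)$, which Chebyshev's inequality does when $\gamma$ is small.
\end{proof}

From now on $M$ is fixed. Let $\cE=\Phi^*\Phi-I$ and $\Psi=H\Phi-\Phi T$. Let the columns of $N$ be an orthonormal basis of the orthogonal complement of the range of $\Phi$. For a deterministic positive diagonal matrix $D$ indexed by $\cL$, put $\varrho(D)=\|D\|\,\|D\|_F/\sqrt n$.

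\begin{lemma}\label{conc}
The following hold.
\begin{itemize}
\item[(a)] $\|D\cE D\|\prec\varrho(D)$. In particular, $\|\cE\|\prec\Delta^{-1/2}$.
\item[(b)] $\|D(\Phi^*H\Phi-T)D\|\prec\varrho(D)$.
\item[(c)] $\|\Psi\|\prec\Delta^{-1/2}$ and $\max_{i,\alpha}|\Psi_{i\alpha}|\prec(n\Delta)^{-1/2}$.
\item[(d)] $\|HN\|\le E/3$ w.o.p.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The rows $y_i^*$ of $\Phi D$ are independent, with $\|y_i\|^2=\|D\|_F^2/n=:\upsilon$ and $\sum_i\Ex y_iy_i^*=D^2$. The matrix Bernstein inequality~\cite{Tro} gives the bound $\sqrt\upsilon\|D\|+\upsilon$, and $\upsilon\le C\varrho(D)$.

(b) The matrix $D\Phi^*H\Phi D=\sum_{i,j}H_{ij}y_iy_j^*$ has mean $(1-1/n)DTD$. The terms involving node $i$ add up to $Q_i=y_ib_i^*+b_iy_i^*$, where $b_i=\sum_jH_{ij}y_j$. If the row sums of $H$ are bounded, Cauchy--Schwarz gives
\[
Q_i^2\preceq2\|b_i\|^2y_iy_i^*+2\upsilon\, b_ib_i^*\preceq C\upsilon\Big(y_iy_i^*+\sum_jH_{ij}y_jy_j^*\Big).
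\]
When all unit cubes contain at most $C\Delta$ nodes, the same holds after resampling the $i$-th node variable. The resampled $H_{ij}$ has conditional mean at most $C/n$. Hence the variance proxy in Theorem~\ref{pmt} is w.o.p.\ at most $C\upsilon(D^2+D\Phi^*\Phi D)$, which has norm $O(\varrho(D)^2)$. Apply that theorem with a large fixed exponent.

(c) For $b\in\mathbb Z_k$ and a multi-index $\beta$, let
\[
\chi_{i}^{b,\beta}=\sum_{j:\,\sigma_j-\sigma_i=b}H_{ij}(X_j-X_i)^\beta-\frac1k\int f_b(x)x^\beta dx .
\]
Here $f_0=f_{in}$, $f_b=f_{out}$ for $b\ne0$, and $X_j-X_i$ is taken in $[-1,1]^d$. Expanding $e^{2\pi\ii\xi\cdot(X_j-X_i)}$ gives
\[
\Psi=\sum_{b,\beta}\diag(\chi_i^{b,\beta})_{i}\;\Phi\;\diag\Big(e^{2\pi\ii lb/k}\frac{(2\pi\ii\xi)^\beta}{\beta!}\Big)_{(\xi,l)} .
\]
Bernstein's inequality, conditionally on $p_i$, gives $\chi_i^{b,\beta}\prec\Delta^{-1/2}$ simultaneously for all $|\beta|\le n$. The terms with $|\beta|>n$ are exponentially small. Both bounds follow, because $\sum_\beta(2\pi R)^{|\beta|}/\beta!<\infty$.

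(d) By the matrix Bernstein inequality, $\|H-\Ex[H\mid p_1,\dots,p_n]\|\prec\Delta^{-1/2}$. In the conditional mean, replace each profile $f$ by the periodization of $f*\psi$, and fill in the diagonal accordingly. By Chernoff's bound, the change has absolute row sums at most $E/4+o(1)$ w.o.p. The resulting matrix is $\Phi\diag(\lambda_\alpha\hat\psi(\xi))\Phi^*$, which annihilates $N$.
\end{proof}

Write $G(z)=(H-z)^{-1}$ and $S=[\Phi D,\,N]$. The matrix $S$ is square and invertible w.o.p.

\begin{lemma}\label{factor}
Suppose that $\varrho(D)\le n^{-a}$ for some $a>0$. Uniformly over all $z$ such that $|z-E|\le E/2$ and $D_\alpha^2|\lambda_\alpha-z|\asymp1$ for every $\alpha\in\cL$, we have w.o.p.
\[
G(z)=SBS^*,\qquad\|B-B_0\|\prec\varrho(D),\qquad\|B_0\|\le C,
\]
where $B_0=(D(T-z)D)^{-1}\oplus(N^*HN-z)^{-1}$. If such a $z$ exists, then also $\|S\|\le C\|D\|$ and $\|HS\|_{2\to\infty}\le C\|D\|_F/\sqrt n$ w.o.p.
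\end{lemma}

\begin{proof}
The hypothesis gives $D\succeq cI$, so $\Delta^{-1/2}\le C\|D\|_F/\sqrt n$. The upper left block of $S^*(H-z)S$ differs from $D(T-z)D$ by $\prec\varrho(D)$, by Lemma~\ref{conc}(a),(b). The off-diagonal blocks are $N^*\Psi D$ and its adjoint, which are $\prec\varrho(D)$ by (c). The last block has a bounded inverse by (d). Inverting gives the factorization. For the last bound, the rows of $\Phi D$ have norm $\|D\|_F/\sqrt n$, the row sums of $H$ are bounded, and the rows of $HN$ have norm $O(\Delta^{-1/2})$.
\end{proof}

\section{Proof of Theorem~\ref{measure}}\label{sec:proof}

Assume $n^\epsilon\le\Delta\le n^{\beta_d-\epsilon}$. For $d\ge2$, assume also that $M$ satisfies the conclusion of Lemma~\ref{equi}. The natural spectral scale is
\[
\omega=\Delta^{-2/3}\quad(d=1),\qquad\omega=\Delta^{-1}\quad(d\ge2).
\]
In every dimension, our assumptions say that $\omega\le n^{-c}$ and $n\omega^2\ge n^c$.

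We use a small parameter $\delta>0$, chosen last. The constants $c,C$ do not depend on $\delta$. In this section, $a\lesssim b$ means that $|a|\le n^{C\delta}b$ w.o.p., and $O_*(b)$ denotes such a quantity. A factor $n^{-c}$ therefore outweighs all the losses hidden in this notation. Set
\[
\eta_0=n^\delta\omega,\quad\eta_1=n^{-3\delta}\omega,\quad z_0=E+\ii\eta_0,\quad\cD=\{x+\ii\eta:|x-E|\le\eta_0,\ \eta_1\le\eta\le2\eta_0\},
\]
and fix $D=|T-z_0|^{-1/2}$. Our aim is to bound $m(z)=u^TG(z)u$, the Stieltjes transform of $\nu$, at height $\eta_1$. We write $w=Gu$.

For $\mathcal J\subset\cL$, let $\tau_{\mathcal J}=\sum_{\alpha\in\mathcal J}D_\alpha^2$. The modes with $l=0$ contribute $O(V\log n+1/\eta_0)$ to $\tau_\cL$. This follows from Lemma~\ref{equi} if $d\ge2$, and directly from (ii) if $d=1$. By~\eqref{edge}, the other modes obey the same bound if $d\ge2$, and contribute $O(V\eta_0^{-1/2}+1/\eta_0)$ if $d=1$. Consequently
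\begin{equation}\label{tau}
\tau_\cL/n\le C\omega\log n,\qquad\varrho(D)\le Cn^{-\delta/2}\sqrt{\log n}.
\end{equation}
Also $\|\cE D\|\prec n^{-\delta/2}$ and $\Phi^*S=[(I+\cE)D,\,0]$, so w.o.p.
\begin{equation}\label{phiS}
\|D^{-1}\Phi^*S\|\le C .
\end{equation}

Fix $0<\kappa<R/3$ such that $s>E$ on $\{|\xi|\le3\kappa\}$, and define
\[
\begin{array}{lll}
\cK=\{(\xi,l):l\ne0,\ |\xi|\le\kappa\},&\cG=\{(\xi,l)\in\cL:l=0\}&\text{if }d\le2,\\[2pt]
\cK=\emptyset,&\cG=\cL&\text{if }d\ge3.
\end{array}
\]
The modes in $\cK$ are the slow modulations. Outside $\cK\cup\cG$ we have $D_\alpha\le C$. Put
\[
\tT=T\one_\cK,\qquad\tH=\Phi\tT\Phi^*,\qquad W=H-\tH .
\]
The matrices $\tH$ and $W$ are real and symmetric. Their entries are $O(1/\Delta)$, and w.o.p.\ their rows have norm $O(\Delta^{-1/2})$. We define $\tG,\tw,\tm$ from $\tH$ as $G,w,m$ were defined from $H$.

Let $G^{(i)}$ be the resolvent with node $i$ deleted, extended by zeros. We use the Schur complement identities
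\begin{equation}\label{schur}
\begin{gathered}
G^{(i)}=G-\frac{Ge_ie_i^TG}{G_{ii}},\qquad\frac1{G_{ii}}=H_{ii}-z-(HG^{(i)}H)_{ii},\\
(Gy)_i=G_{ii}\big(y_i-(HG^{(i)}y)_i\big),
\end{gathered}
\end{equation}
which also hold for $\tH$. We use the Efron--Stein inequality in the form $\Var F\le\sum_j\Ex|F-F_j|^2$, where $F_j$ is any quantity that does not depend on the $j$-th node variable.

\subsection{Resolvent bounds}

\begin{lemma}\label{basic}
If $|z-E|\lesssim\omega$ and $\omega\lesssim\im z$, then $G=SBS^*$ with $\|B\|\lesssim1$, and
\begin{gather*}
G_{ii}+1/E\lesssim\omega,\qquad\|Ge_i\|\lesssim1,\qquad\|GHe_i\|_4\lesssim\omega^{1/2},\\
\|w\|\lesssim\omega^{-1},\qquad\|w\|_\infty\lesssim1,\qquad\|w\|_4+\|D^{-1}\Phi^*w\|\lesssim\omega^{-1/2}.
\end{gather*}
For $z\in\cD$ we have, more precisely, $\|D^{-1}\Phi^*w\|\le C\eta_0^{1/2}/\im z$ w.o.p. The same statements hold for $\tH$, with the same $S$.
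\end{lemma}

\begin{proof}
Lemma~\ref{factor} gives the factorization at $z_0$ with $\|B\|\le C$. For $\tH$, repeat its proof with $\tilde D=|\tT-z_0|^{-1/2}\preceq CD$. Here $\tH N=0$ and $\Phi^*\tH\Phi=(I+\cE)\tT(I+\cE)$, and the errors are small because $D\cE D$ and $\cE D$ are. The bounded factor $D^{-1}\tilde D$ can then be absorbed into $B$.

For other $z$, use
\[
G(z)=G(z_0)+(z-z_0)G(z_0)\big(I+(z-z_0)G(z)\big)G(z_0)
\]
and $\|S\|^2\le C/\eta_0$. This gives $\|B\|\lesssim1$, and $\|B\|\le C\eta_0/\im z$ on $\cD$.

By~\eqref{tau}, $\|HS\|_{2\to\infty}\lesssim\omega^{1/2}$. Interpolating with $\|HS\|\le C\omega^{-1/2}$ gives $\|HS\|_{2\to4}\lesssim1$. The same holds for $\tH S=[\Phi\tT(I+\cE)D,\,0]$. All the claims now follow from~\eqref{phiS}, from the bounds $\|S^*u\|\le C\eta_0^{-1/2}$ and $\|S^*He_i\|\lesssim\omega^{1/2}$, and from the identities $zG=HG-I=GH-I$ and $z^2G=HGH-H-zI$.
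\end{proof}

The next lemma gains a power of $n$ on the modes in $\cG$. Call a matrix \emph{admissible} if it equals $W$, or equals $\Phi\mu\Phi^*$ for a deterministic diagonal $\mu$ supported on $\cG$ with $\|\mu\|\le1$. Let $P=\Phi\one_\cG\Phi^*$.

\begin{lemma}\label{gain}
For admissible $K$ and $z\in\cD$,
\[
\|Kw\|_4\lesssim n^{-c}\omega^{-1/2},\qquad(KG)_{ii}\lesssim\omega,\qquad\Var(KG)_{ii}\lesssim n^{-c}\omega^2 .
\]
Moreover $\|(W-EP)Ge_i\|\lesssim\omega^{1/2}$. If $d=1$, then $(WG)_{ii}\lesssim n^{-c}\omega$.
\end{lemma}

\begin{proof}
We first prove
\begin{equation}\label{l4}
\|\Phi D\one_\cG\|_{2\to4}\lesssim n^{-c}.
\end{equation}
For any $\mathcal J$, interpolation gives $\|\Phi D\one_{\mathcal J}\|_{2\to4}^4\le2\|D\one_{\mathcal J}\|^2\tau_{\mathcal J}/n$. This is enough in three cases:
\begin{itemize}
\item $d=1$ and $\mathcal J=\cG$, since $\tau_\cG/n\lesssim\Delta^{-1}+(n\omega)^{-1}\le n^{-c}\omega$;
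\item $d\ge2$ and $\mathcal J=\{\alpha:|\lambda_\alpha-E|\ge h\}$, where the bound is $O_*(\omega/h)$;
\item $d\ge3$ and $\mathcal J=\{\alpha:l\ne0,\ |\lambda_\alpha-E|<h\}$, since $\tau_{\mathcal J}\le C(1/\eta_0+V\sqrt h)$ by~\eqref{edge}.
\end{itemize}
There remain the modes $(\xi,0)$ with $|s(\xi)-E|<h$, for $d\ge2$. Let $y$ be a unit vector supported on them, and let $g(x)=\sum y_\xi D_\xi e^{2\pi\ii\xi\cdot x}$. Write $y_\theta,g_\theta$ for the parts with $\xi\in\theta$. We use the uniform probability measure on $\mathbb T$. By Lemma~\ref{equi},
\[
\|g_\theta\|_{L^4}^4\le\|g_\theta\|_{L^2}^2\|g_\theta\|_{L^\infty}^2\le C\eta_0^{-1}Vh^{d-1}\log n\,\|y_\theta\|^4\le nh^{d-1}\|y_\theta\|^4 .
\]
In the expansion of $\|g\|_{L^4}^4$, only quadruples of cubes for which $\theta_1+\theta_2$ meets $\theta_3+\theta_4$ contribute. Let $F=\sum_\theta\|y_\theta\|\one_{3\theta}$, where $3\theta$ is the concentric cube of side $3h$. Then $\|F\|_2^2\le Ch^d$. By Lemma~\ref{restriction}, the sum of $\prod_j\|y_{\theta_j}\|$ over these quadruples is at most $Ch^{-3d}\|F*F\|_2^2\le Ch^{1+c-d}$. H\"older's inequality gives $\|g\|_{L^4}^4\le Cnh^c$.

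We have $g=g*\psi_1$ for a fixed Schwartz function $\psi_1$, hence $|g|^4\le C|g|^4*|\psi_1|$. As unit cubes contain at most $C\Delta$ nodes, $\sum_i|g(X_i)|^4\le Cn\|g\|_{L^4}^4$. Therefore $\|\Phi Dy\|_4^4\le Ch^c$, proving~\eqref{l4}.

Call a matrix \emph{tame} if its norm is $O(1)$ and its rows have norm $O(\Delta^{-1/2})$. Its $2\to4$ norm is then $O(\Delta^{-1/4})$. The matrices $\Phi$, $\Psi D$ and $HN$ are tame w.o.p., and $(T-\tT-E\one_\cG)D$ and $\cE D$ are bounded. So, up to tame matrices,
\[
\Phi\mu\Phi^*S=[\Phi D\mu,\,0],\qquad WS=E\,[\Phi D\one_\cG,\,0].
\]
It follows that
\[
\|KS\|_{2\to4}\lesssim n^{-c},\quad\|KS\|_{2\to\infty}\le C\sqrt{\tau_\cG/n}+C\Delta^{-1/2},\quad\|(W-EP)S\|\le C .
\]
Since $w=SBS^*u$ and $zGe_i=SBS^*He_i-e_i$, we obtain every claim except the variance bound. We also obtain $\|KGe_i\|_4\lesssim n^{-c}\omega^{1/2}$, using $\|Ke_i\|_4\le C\Delta^{-3/4}$.

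By translation invariance on $\mathbb T\times\mathbb Z_k$, fixing $p_1$ does not change the law of $(KG)_{11}$. Apply Efron--Stein to the other node variables, with $F_j=(KG^{(j)})_{11}$. Then exchange the roles of nodes $1$ and $j$ in each term:
\[
\Var(KG)_{11}\le\sum_{j\ne1}\Ex\Big|\frac{(KG)_{1j}G_{j1}}{G_{jj}}\Big|^2=\Ex\sum_{j\ne1}\Big|\frac{(KG)_{j1}G_{j1}}{G_{11}}\Big|^2 .
\]
The last sum is w.o.p.\ at most $C\|KGe_1\|_4^2\|GHe_1\|_4^2\lesssim n^{-c}\omega^2$.
\end{proof}

\subsection{The golden rule}
For $z\in\cD$, define
\[
\Sigma_i=-\frac{(WG)_{ii}}{G_{ii}},\qquad\Sigma=\Sigma(z)=\begin{cases}0,&d=1,\\ E\,\Ex(WG)_{11},&d\ge2.\end{cases}
\]
By Lemmas~\ref{basic} and~\ref{gain},
\begin{equation}\label{sigma}
|\Sigma_i|+|\Sigma|\lesssim\omega,\qquad\Ex|\Sigma_i-\Sigma|^2\lesssim n^{-c}\omega^2 .
\end{equation}

\begin{lemma}\label{golden}
Let $d\ge2$ and $z\in\cD$, and let $\Gamma>0$ be given by the formula in Theorem~\ref{measure}. Then $\im\Sigma=\Gamma\omega+O_*(n^{-c}\omega)$. If $d\ge3$, then also
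\[
\Ex\big|m(z)-(E-z-\Sigma)^{-1}\big|^2\lesssim n^{-c}\omega^{-2}.
\]
\end{lemma}

\begin{proof}
Put $\eta=\im z$ and $\Theta_i=-(HG)_{ii}/G_{ii}=(HG^{(i)}H)_{ii}$. Let $\Theta=\Ex\Theta_1$ and $\zeta=z+\Theta$. Then $\Theta_i\lesssim\omega$ and $\im\zeta\ge\eta$.

Let $(y,\lambda)$ be $(u_\alpha,\lambda_\alpha)$ or $(u,E)$. By~\eqref{schur},
\[
\|y\|^2+z\,y^*Gy=y^*HGy=\sum_i\bar y_i(HG^{(i)}y)_i-\sum_i\bar y_i(Gy)_i\Theta_i .
\]
Average the $i$-th term of the first sum over the type and the edges of node $i$. By~\eqref{expansion}, the result is $\frac\lambda n\,y^*G^{(i)}y$. By~\eqref{schur} and Cauchy--Schwarz, $\frac1n\sum_iy^*G^{(i)}y=y^*Gy+O_*(1/(n\omega^2))$. Hence
\begin{equation}\label{sce}
(\lambda-\zeta)\,\Ex\,y^*Gy=1+\Ex\sum_i(Gyy^*)_{ii}(\Theta_i-\Theta)+O_*(n^{-c}).
\end{equation}

Take $y=u_\alpha$, divide by $\lambda_\alpha-\zeta$ and sum over $\cG$. The matrix $K=\sum_{\cG}\eta(\lambda_\alpha-\zeta)^{-1}u_\alpha u_\alpha^*$ is admissible and equal to its transpose, and $\sum_\cG|\lambda_\alpha-\zeta|^{-1}\lesssim V$. Thus
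\[
\Ex(PG)_{11}=\frac1n\sum_{\alpha\in\cG}\frac1{\lambda_\alpha-\zeta}+\frac1\eta\,\Ex\big[(KG)_{11}(\Theta_1-\Theta)\big]+O_*(n^{-c}\omega).
\]
Since $\Theta_1-\Theta$ is centered, the variance bound of Lemma~\ref{gain} shows that the middle term is $O_*(n^{-c}\omega)$.

By Lemma~\ref{equi} and the coarea formula, the modes with $l=0$ contribute $\omega(\Gamma/E^2+O_*(n^{-c}))$ to the imaginary part of the first term. Other modes occur only for $d\ge3$, and by~\eqref{edge} their contribution is
\[
\lesssim\frac1n\sum_{\xi\in\Lambda\cap[-R,R]^d}\frac{\omega}{(|\xi|^2+\omega)^2}\le\frac1{n\omega}+\frac{CV\omega^{1/4}}n\le n^{-c}\omega .
\]
Finally, $W-EP$ is Hermitian, so
\[
\im\Ex((W-EP)G)_{11}=\eta\,\Ex\langle Ge_1,(W-EP)Ge_1\rangle\lesssim\omega^{3/2}.
\]
Here we wrote both sides as normalized traces and used $\im G=\eta GG^*$. This proves the first claim.

For $d\ge3$ we have $W=H$ and $\Theta_i=\Sigma_i$. With $y=u$, the sum in~\eqref{sce} has mean $O_*(n^{-c})$ by~\eqref{sigma}. This identifies $\Ex m$. Also $m-u^TG^{(i)}u=w_i^2/G_{ii}$ and $zw=Ww-u$. So Efron--Stein and Lemma~\ref{gain} give $\Var m\lesssim n^{-c}\omega^{-2}$.
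\end{proof}

\subsection{Dimensions one and two}
Let $d\le2$ and $z\in\cD$. From now on $\tG,\tw,\tm$ are evaluated at $z'=z+\Sigma$. Lemma~\ref{basic} applies there, because $\im\Sigma\ge0$ and $\Sigma\lesssim\omega$. For $q\in\Lambda$, let $U_q=\diag(e^{2\pi\ii q\cdot X_i})$. The vectors $U_qu$ with $|q|\le\sqrt\omega$ are images under $\Phi$ of orthonormal vectors, so w.o.p.
\begin{equation}\label{bessel}
\sum_{|q|\le\sqrt\omega}|(U_qu)^Ty|^2\le2\|y\|^2\qquad\text{for all }y .
\end{equation}

\begin{lemma}\label{twist}
For $|q|\le\sqrt\omega$,
\[
\|U_q^*\tG U_qu-\tw\|\le O_*(|q|\omega^{-3/2})+O_*(\omega^{-3/4}).
\]
If $d=1$, the first term can be replaced by $C|q|\eta_0^{1/2}/(\im z)^2$. Moreover, for $\omega^{1/4}\le\rho\le1$ there is a decomposition
\begin{equation}\label{split}
\tw=w'+w'',\qquad\|w'\|_\infty\lesssim\frac1{\rho\omega\sqrt n},\qquad\|w''\|\lesssim\frac\rho\omega .
\end{equation}
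\end{lemma}

\begin{proof}
Let $\hat w=\Phi^*\tw$, and let $\cY$ be the set of modes with $l\ne0$ and $\big||\xi|-\kappa\big|\le2\sqrt\omega$. Since $V\omega^{d/2}=n\omega^2\geq1$, we have $|\cY|\le CV\sqrt\omega$. Apply Lemma~\ref{conc}(a) to $\max(D,\omega^{-1/4}\one_\cY)$, which still satisfies~\eqref{tau}. This gives $\|\one_\cY\cE D\|\le\omega^{1/4}$ w.o.p. The equation $(\tH-z')\tw=u$ implies $(\tT-z')\hat w=\Phi^*u-\cE\tT\hat w$, and $|\tT-z'|\ge c$ on $\cY$. Hence
\[
\|\one_\cY\hat w\|\le C+C\omega^{1/4}\|D^{-1}\hat w\|\lesssim\omega^{-1/4}.
\]

We have $U_q^*\tH U_q=\Phi\tT_q\Phi^*$, where the entry of $\tT_q$ at $(\xi,l)$ is that of $\tT$ at $(\xi+q,l)$. So
\[
U_q^*\tG U_qu-\tw=U_q^*\tG U_q\Phi\,(\tT-\tT_q)\hat w .
\]
Outside $\cY$, \eqref{edge} gives $|\tT-\tT_q|\le C|q|D^{-1}$. These modes contribute at most $C|q|\,\|D^{-1}\hat w\|/\im z'$, which is the first term by Lemma~\ref{basic}. On the translate of $\cY$ by $q$ we have $D_\alpha\le C$, so~\eqref{phiS} gives $\|\tG U_q\Phi\one_\cY\|\lesssim\omega^{-1/2}$. Thus the modes in $\cY$ contribute $O_*(\omega^{-3/4})$.

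Let $w'$ be the average of $U_q^*\tG U_qu$ over the $J\ge c\rho^2n\omega^2$ frequencies with $|q|\le\rho\sqrt\omega$. The first part bounds $w''$. By~\eqref{bessel} with $y=\tG e_i$, we have $|w_i'|\lesssim J^{-1/2}$.
\end{proof}

The following comparison is the central step in low dimensions.

\begin{lemma}\label{compare}
For $d\le2$ and $z\in\cD$, we have $\Ex|\tm(z+\Sigma)-m(z)|^2\lesssim n^{-c}\omega^{-2}$.
\end{lemma}

\begin{proof}
Let $Z=\tm(z')-m(z)$, so that $Z\lesssim1/\omega$. The resolvent identity gives $Z=\tw^T(W+\Sigma)w$. Put $b_i=(WG^{(i)}u)_i$. By~\eqref{schur}, $(Ww)_i=b_i-\Sigma_iw_i$. Therefore
\[
Z=\sum_i\tw_ib_i+\sum_i\tw_iw_i(\Sigma-\Sigma_i)=:Z_1+Z_2,
\]
and Lemmas~\ref{basic} and~\ref{gain} give $\|b\|\lesssim\omega^{-1}$ and $\|b\|_4\lesssim n^{-c}\omega^{-1/2}$.

By~\eqref{sigma} and~\eqref{split}, $\Ex|Z_2|\lesssim(\rho+n^{-c}/\rho)/\omega$. Taking for $\rho$ a small negative power of $n$, we get $\Ex[\bar ZZ_2]\lesssim n^{-c}\omega^{-2}$.

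Let $Z^{(i)}=u^T(\tG^{(i)}-G^{(i)})u$. Then $Z^{(i)}\lesssim1/\omega$, and $|Z-Z^{(i)}|\le C(|w_i|^2+|\tw_i|^2)$ w.o.p. By H\"older's inequality,
\[
\sum_i|Z-Z^{(i)}|\,|\tw_ib_i|\le C(\|w\|_4^2+\|\tw\|_4^2)\|\tw\|_4\|b\|_4\lesssim n^{-c}\omega^{-2}.
\]
It remains to bound $\sum_i\Ex[\overline{Z^{(i)}}\tw_ib_i]$. Define
\[
a_i=u_i-(\tH\tG^{(i)}u)_i,\qquad g_i=(\tH\tG^{(i)}\tH)_{ii}-\tH_{ii}.
\]
By~\eqref{schur} and Lemma~\ref{basic}, $g_i\lesssim\omega$, $\|a\|\lesssim1/\omega$ and
\[
\tw_i=-\frac{a_i}{z'+g_i}=-\frac{a_i}{z'}+\frac{g_ia_i}{z'^2}+O_*(\omega^2|a_i|).
\]
The remainder contributes $O_*(\omega^{-1}\omega^2\|a\|\|b\|)=O_*(1/\omega)$.

For the two main terms, condition on the types of the other nodes and on the edges between them. Denote this conditional expectation by $\Ex_i$. It fixes $Z^{(i)}$, and it makes $a_i$ and $g_i$ functions of $p_i$ alone. The function $a_i$ lies in the span of $\{\phi_\alpha:\alpha\in\cK\}$, and $g_ia_i$ has only frequencies $|\xi|\le3\kappa$. On the other hand, by~\eqref{expansion},
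\[
\Ex_i[b_i\mid p_i]=\frac1{\sqrt n}\sum_{\alpha\notin\cK}\lambda_\alpha\,(u_\alpha^*G^{(i)}u)\,\phi_\alpha(p_i).
\]
Since $\cK=-\cK$, orthogonality gives $\Ex_i[a_ib_i]=0$.

In $\Ex_i[g_ia_ib_i]$, only modes $\alpha\notin\cK$ with $|\xi|\le3\kappa$ survive. For these $D_\alpha\le C$, by the choice of $\kappa$. Moreover $\|G^{(i)}u-w\|\lesssim1$, so $\|D^{-1}\Phi^*G^{(i)}u\|\lesssim\omega^{-1/2}$. Hence
\[
\Ex_i[g_ia_ib_i]\lesssim(n\omega)^{-1/2}\big(\Ex_i|g_ia_i|^2\big)^{1/2}.
\]
As $\Ex\sum_i|g_ia_i|^2\lesssim1$, these terms contribute $O_*(\omega^{-3/2})$ in total. Adding the estimates bounds $\Ex|Z|^2=\Ex[\bar ZZ_1]+\Ex[\bar ZZ_2]$ as claimed.
\end{proof}

On the circle $\Sigma=0$, so we need a separate bound for $\tm$.

\begin{lemma}\label{wegner}
Let $d=1$ and $z=x+\ii\eta_1\in\cD$. Then $\eta_1|\Ex\tm(z)|\le Cn^{-\delta/2}$ and $\Var\tm(z)\lesssim n^{-c}\omega^{-2}$.
\end{lemma}

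\begin{proof}
By~\eqref{split},
\[
\|\tw\|_4^4\le2\|\tw\|_\infty^2\|w''\|^2+2\|w'\|_\infty^2\|\tw\|^2\lesssim\omega^{-2}\Big(\rho^2+\frac1{\rho^2n\omega^2}\Big).
\]
With $\rho$ a small negative power of $n$, Efron--Stein gives the variance bound.

For the mean, we estimate the derivative $\tm'=\tw^T\tw$ at $x+\ii\eta$, where $\eta=\vartheta\omega$ and $n^{-3\delta}\le\vartheta\le1$. Let $q_0=\vartheta^{4/3}\sqrt\omega$. There are $J\ge c\vartheta^{4/3}n\omega^2$ nonzero frequencies with $|q|\le q_0$. By~\eqref{bessel}, for one of them the variable $F=(U_qu)^T\tw$ satisfies $\Ex|F|^2\le C/(J\eta^2)$.

The variables $e^{-2\pi\ii qX_j}$ are independent and centered, and the $j$-th is independent of $(U_qu)^T\tG^{(j)}u$. By~\eqref{schur},
\[
\Ex\Big[F\sum_je^{-2\pi\ii qX_j}\Big]=\Ex\sum_j\frac{(U_q^*\tG U_qu)_j\,\tw_j}{\tG_{jj}} .
\]
The left side has modulus at most $C\sqrt{n/J}/\eta$. By Lemmas~\ref{basic} and~\ref{twist}, the right side equals
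\[
-E\,\Ex\tm'+O(q_0\eta_0^{1/2}\eta^{-3})+O_*(\omega^{-7/4}).
\]
Hence
\[
\eta^2|\Ex\tm'(x+\ii\eta)|\le C\vartheta^{1/3}+Cn^{\delta/2}\vartheta^{1/3}+O_*(\omega^{1/4})\le Cn^{\delta/2}\vartheta^{1/3}.
\]
Integrate over $\eta\in[\eta_1,\omega]$ and use $|\tm(x+\ii\omega)|\le C/\omega$.
\end{proof}

\subsection{Conclusion of the proof}\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{measure}]
\emph{Independent labels and $\Delta\ge n^\epsilon$.} Lemma~\ref{factor} at $z_0$, with $u=\Phi c_0$ and~\eqref{tau}, gives $\eta_0\im m(z_0)=1+O(n^{-\delta/3})$ w.o.p. Since $\|u\|^2=1+O(n^{-1/3})$ w.o.p.,
\begin{equation}\label{tail}
\nu\{|x-E|\ge\eta_0\}\le2\big(\|u\|^2-\eta_0\im m(z_0)\big)=O(n^{-\delta/3}).
\end{equation}
For each $x$ with $|x-E|\le\eta_0$, with probability at least $1-n^{-c}$,
\[
\nu[x-\eta_1,x+\eta_1]\le2\eta_1|m(x+\ii\eta_1)|\le Cn^{-\delta/2}.
\]
For $d\ge3$ this follows from Lemma~\ref{golden}. For $d=2$ it follows from Lemmas~\ref{golden} and~\ref{compare}, because $|\tm(z+\Sigma)|\le\|u\|^2/\im\Sigma\le C/\omega$. For $d=1$ it follows from Lemmas~\ref{compare} and~\ref{wegner}. Take a union bound over a grid of $O(n^{4\delta})$ points $x$, and fix $\delta$ small. Since $\eta_1\ge4\Delta^{-2}$, part (a) follows.

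Now let $d\ge3$. The function $\Sigma$ is holomorphic, and its imaginary part is constant on $\cD$ up to $O_*(n^{-c}\omega)$. The gradient estimate for harmonic functions gives $\Sigma(z)=\Sigma(z_0)+o(\omega)$ at distance at least $\eta_1$ from $\partial\cD$. Also $|\Sigma(z_0)|\le C\omega\log n$, by Lemma~\ref{factor} and~\eqref{tau}. Put $a_n=\Delta\re\Sigma(z_0)$. By Lemma~\ref{golden}, for each fixed $\zeta$ with $\im\zeta>0$,
\[
\frac1\Delta\,m\Big(E+\frac{\zeta-a_n}\Delta\Big)\longrightarrow\frac1{-\zeta-\ii\Gamma}\qquad\text{in probability.}
\]
The limit is the Stieltjes transform of the Cauchy law in (b).

\emph{Balanced labels.} The independent model can w.o.p.\ be turned into the balanced one by deleting and adding $O(\sqrt n\log n)$ nodes, chosen according to their labels only. Keep the normalizations fixed. Each step changes $m$ by $\pm w_i^2/G_{ii}$. Here $|G_{ii}|^{-1}\le|z|+\|He_i\|^2/\im z\lesssim1$, and $\Ex|w_i|^2\lesssim1/(n\omega^2)$ by symmetry within a community. The total change is $O_*((n\omega^2)^{-1/2}\omega^{-1})$ in mean. This is negligible at all the points used above.

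\emph{Small degrees.} It remains to prove (a) when $\epsilon\log n\le\Delta\le n^{\epsilon_0}$, for some $\epsilon_0=\epsilon_0(d)>0$ and arbitrary $M$. It is still true a.a.s.\ that unit cubes contain at most $C\Delta$ nodes, so $\|H\|\le C'$.

For $x$ in a grid of $[-C',C']$ of mesh $\Delta^{-2}$, take the trapezoidal function equal to $1$ within $\Delta^{-2}$ of $x$ and to $0$ beyond $2\Delta^{-2}$. By Jackson's theorem, it is within $1/\Delta$ on $[-C',C']$ of a polynomial $Q_x$ of degree $L\le\Delta^4$. Write $\int Q_x\,d\nu=\frac1n\sum_iF_i$, where $F_i=nu_i(Q_x(H)u)_i$. The variable $F_i$ depends only on the labeled graph in the box of radius $L$ about $X_i$. Redefine it as zero if some unit cube in that box contains more than $C\Delta$ nodes. A.a.s.\ this changes nothing, and now $|F_i|\le C(\Delta L^d)^{1/2}$.

Up to an error $O(L^d/V)$ in total variation, the boxes about two random nodes are independent copies of the corresponding box in the Poisson model of intensity $\Delta$. This holds for both label models. So, for some $K=K(d)>d$, the average $\frac1n\sum_i F_i$ has variance $O(\Delta^K/V)$ and mean $\bar F_x+O(\Delta^K/V)$. The number $\bar F_x$ depends on $\Delta$ and $x$, but not on the torus. If $V\ge\Delta^{K+5}$, Chebyshev's inequality shows that a.a.s.\ $|\int Q_x\,d\nu-\bar F_x|\le1/\Delta$ for all grid points.

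Apply this first to the model with $M=I$, the same $\Delta$, and $\lceil\Delta^{K+7}\rceil$ nodes. Part (a) is already proved for that model, so $\bar F_x\le\Delta^{-c}$ for all $x$. Then apply it to the given model, with $\epsilon_0=1/(K+7)$.
\end{proof}

\section{Consistency of Algorithm~\ref{alg}}\label{sec:cons}

Let $\Pi_0=\Phi\one_\cC\Phi^*$. Its entries are $(k\one\{\sigma_i=\sigma_j\}-1)/n$, and it is within $o(1)$ of an orthogonal projection of rank $k-1$.

\begin{lemma}\label{proj}
Let $\Delta\ge n^\epsilon$ and $0<g\le E$, and suppose that $|\lambda_\alpha-E|\ge g$ on $\cL\setminus\cC$. Put $\tau=\tau_*+(k-1)/g$, and assume that $\tau/(ng)\le n^{-a}$ for some $a>0$. Then the spectral projection $\Pi$ of $H$ onto $(E-g/2,E+g/2)$ satisfies
\[
\|\Pi-\Pi_0\|\prec\sqrt{\tau/(ng)},\qquad\|\Pi-\Pi_0\|_{2\to\infty}\prec\tau/n+(n\Delta)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{factor} on the circle $|z-E|=g/2$, with $D_\alpha=\max(|\lambda_\alpha-E|,g)^{-1/2}$. Then $\varrho(D)=\sqrt{\tau/(ng)}$. We have
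\[
\Pi=-\frac1{2\pi\ii}\oint SBS^*\,dz=-\frac1{2\pi\ii}\oint\frac{HSBS^*}z\,dz .
\]
Replacing $B$ by $B_0$ turns the first integral into $\Pi_0$, with an error $\prec g\|S\|^2\varrho(D)\le C\varrho(D)$. It turns the second into $H\Pi_0/E=\Pi_0+\Psi\one_\cC\Phi^*/E$, with an error whose rows have norm $\prec g\|HS\|_{2\to\infty}\varrho(D)\|S\|\le C\tau/n$. Lemma~\ref{conc}(c) completes the proof for independent labels. These are exactly balanced with probability at least $cn^{-k/2}$, so the bounds also hold for balanced labels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
(a) By Lemma~\ref{gap}, a.a.s.\ $\tau_*\le n^{1/2-\epsilon/2}$. Take $g=1/\tau_*$ in Lemma~\ref{proj}, so that $\tau=k\tau_*$. The first bound shows that $\Pi$ has rank $k-1$, hence $\Pi=YY^T$. The rows of $\Pi$ are an isometric image of the rows of $Y$. By the second bound, each lies within $o(n^{-1/2})$ of a point determined by its community. These $k$ points are at mutual distance at least $cn^{-1/2}$.

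The true partition therefore has $k$-means cost $o(1)$. Each community has at least $n/(2k)$ nodes, so an optimal solution has a center within $o(n^{-1/2})$ of each of the $k$ points. It assigns every row to its nearest center, and so it is the true partition.

(b) Apply Theorem~\ref{measure}(a) with $\varphi$ proportional to $\one\{\cdot=a\}-1/k$, for each $a$. If $Hv=xv$ and $\|v\|=1$, then $\langle v,u\rangle^2\le\nu(\{x\})$.

(c) Let $\mathbf e=n^{-1/2}(1,\dots,1)^T$. Both $\|(H-E)u\|^2$ and $\|(H-s(0))\mathbf e\|^2$ have mean $O(1/\Delta)$. Thus $\nu$ concentrates near $E$. Its atoms are small, so the eigenvalues selected by the algorithm are $E+o(1)$. As $s(0)\ne E$, it follows that $\|Y^T\mathbf e\|=o(1)$. Let $Y_0=Y-\mathbf e\mathbf e^TY$.

Minimizing the $k$-means cost amounts to maximizing $\sum_a\|Y_0^T\one_{\hat C_a}\|^2/|\hat C_a|$ over partitions $(\hat C_a)$. Let $\gamma$ be the maximum. Refining a partition does not decrease this sum, so
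\begin{equation}\label{sets}
\|Y_0^T\one_I\|^2\le\gamma|I|\qquad\text{for every }I\subset[n].
\end{equation}
In particular, the $j$-th largest entry of a column of $\pm Y_0$ is at most $\sqrt{\gamma/j}$. These columns have norm $1-o(1)$, so $\gamma\ge c/\log n$.

Suppose that an optimal partition has loss $\ell\le1/(32k^2)$. Its parts then have size at least $n/(2k)$. By (b), the true communities $C_a$ satisfy $\|Y_0^T\one_{C_a}\|\le C\sqrt n\,\Delta^{-c}$. Applying~\eqref{sets} to $\hat C_a\setminus C_a$ and $C_a\setminus\hat C_a$, we get
\[
\gamma\le\frac{2k^2}n\Big(C\sqrt n\,\Delta^{-c}+2\sqrt{\gamma\ell n}\Big)^2\le C\Delta^{-2c}+\frac\gamma2 .
\]
This contradicts $\gamma\ge c/\log n$ once $\Delta$ exceeds a large enough power of $\log n$.
\end{proof}

\begin{remark}\label{radial}
Let $M=\rho I$, where the scalar $\rho$ has a bounded density, and suppose that $\xi\cdot\nabla s\ne0$ on $\cZ$. The bound $\mathbb P(|s(\xi)-E|\le y)\le Cy$ still holds, so Lemma~\ref{gap} and Theorem~\ref{main}(a) remain valid.

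If moreover the profiles are radial, $s$ takes only $O(r^{-2})$ values on $\Lambda\cap[-R,R]^d$, so a.a.s.\ we may take $g=r^2/\log n$. For $d\ge3$, Lemma~\ref{proj} then gives $\|\Pi-\Pi_0\|=o(1)$ as soon as $\Delta\ge n^{2/(d+2)+\epsilon}$. This exponent is below $1/2$. Arithmetic degeneracy can thus protect the informative eigenvectors, and Theorem~\ref{main}(b) needs a condition on $M$.
\end{remark}

\section{Final remarks}\label{sec:final}

When the radius shrinks, the eigenvectors used by higher-order spectral clustering exist only above a polynomial degree. We have found its exponent for generic windows in every dimension. The obstruction concerns individual adjacency eigenvectors, and it does not preclude recovery by other methods. Several questions remain.
\begin{enumerate}
\item Our results locate the threshold up to a factor $n^{\epsilon}$. What is the limiting law of the loss at the critical scale? Is there a logarithmic correction for $d=2$?
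\item For the GBM with $d\ge2$ and exactly cubic windows, we prove failure only for $\Delta\le n^{1/(d+1)-\epsilon}$. Does Lemma~\ref{equi} hold for most radii up to $n^{1/2-\epsilon}$? By our proof, this would extend Theorem~\ref{main}(b),(c) to that range.
\item For $d\ge3$, the Cauchy law suggests that about $n/\Delta^2$ eigenvectors share the signal. Is the largest squared overlap equal to $\Delta^2n^{-1+o(1)}$?
\item Can a method that uses many eigenvectors at once, in the spirit of~\cite{ASV}, recover the communities below the threshold?
\end{enumerate}

\appendix
\section{Auxiliary Results}

\begin{theorem}[{\cite[Theorem 4.2]{PMT}}]\label{pmt}
Let $Q$ be a bounded Hermitian matrix function of independent variables. Let $Q^{(j)}$ be obtained by resampling the $j$-th variable. Define the variance proxy $\mathcal V=\frac12\sum_j\Ex'(Q-Q^{(j)})^2$, where $\Ex'$ averages over the resampling. For every integer $p\ge1$, in Schatten norms,
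\[
\Ex\|Q-\Ex Q\|_{S_{2p}}^{2p}\le(4p-2)^p\,\Ex\|\mathcal V\|_{S_p}^p .
\]
\end{theorem}

\begin{theorem}[{\cite{Rog} for $d\ge3$, \cite[Theorem 1]{KY} for $d=2$}]\label{rogers}
Let $\Lambda_1$ be a Haar-random unimodular lattice in $\mathbb R^d$, $d\ge2$, and let $\zeta_d=\sum_{j\ge1}j^{-d}$. For every bounded measurable $g$ of compact support,
\[
\Ex\Big|\sum_{x\in\Lambda_1\ \mathrm{primitive}}g(x)-\frac1{\zeta_d}\int g\Big|^2\le4\int|g|^2 .
\]
\end{theorem}

\begin{lemma}\label{restriction}
Let $d\ge2$. There is $c>0$ such that, for small $h$, every $F\in L^2(\mathbb R^d)$ supported within distance $O(h)$ of $\cZ$ satisfies $\|F*F\|_2^2\le Ch^{1+c}\|F\|_2^4$.
\end{lemma}

\begin{proof}
Each component of $\cZ$ is a compact real-analytic hypersurface. It lies in no hyperplane, so it has finite type~\cite[VIII.3.2]{Ste}. The restriction theorem for such surfaces~\cite[VIII.4]{Ste} gives a finite $p$, which we may take larger than $4$, such that
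\[
\|\widehat{g\,d\mathcal H^{d-1}}\|_{L^p(\mathbb R^d)}\le C\|g\|_{L^2(\cZ)} .
\]
Cover the support of $F$ by finitely many sets, each swept out by translating a patch of $\cZ$ over a distance $O(h)$ in a transversal direction. The inequalities of Minkowski and Cauchy--Schwarz give $\|\hat F\|_p\le Ch^{1/2}\|F\|_2$. Interpolating with Plancherel's identity yields
\[
\|F*F\|_2^2=\|\hat F\|_4^4\le Ch^{p/(p-2)}\|F\|_2^4 .\qedhere
\]
\end{proof}

\end{document}
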